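# Symbolic Abstractions from Data: The Exact Exponential Cost of a Neighbor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to subexponential factors, how much data is needed to construct a complete symbolic abstraction of an unknown small-gain network. We consider $M$ subsystems with states in $[-1,1]^n$. Each reads $p$ coordinates of its neighbors, with an incremental gain bounded by a known $g<1$, and can be sampled without noise. Let $\epsilon_K=g/(g+(1-g)K)$. For $K\ge2$ and any precision $\epsilon_K<\epsilon<\epsilon_{K-1}$, we construct an abstraction admitting an *alternating bisimulation function* from $O(MK^p)$ samples. We then show that, on every regular topology, every adaptive randomized procedure needs $MK^{p-o(p)}$ samples. This lower bound requires $K^n$ inputs per subsystem, or $2^n$ inputs if slow internal dynamics are allowed. For uniformly distributed samples, we show that the base is instead $\max\{2g/\epsilon,\ g/((1-g)\epsilon)\}$, which is strictly larger than $K$. We finally find the optimal base for approximately complete safety synthesis with scalar subsystems, in the worst case over topologies, input sets and internal contraction rates.

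## 1. Introduction

A symbolic abstraction replaces a continuous-space control system by a finite one, on which controllers can be synthesized automatically. The abstraction is *complete* if the two systems are approximately bisimilar. Both positive and negative answers then carry over to the original system, up to the precision [1]. For networks, small-gain reasoning makes it possible to build such abstractions one subsystem at a time [2].

When models are unavailable, the abstraction has to be built from sampled transitions. Lavaei [3] combined scenario optimization with a $\max$-type small-gain condition for this purpose. The resulting amount of data is essentially linear in the number $M$ of subsystems. It remains exponential in the dimension $p$ of the signal that each subsystem receives from its neighbors. Each additional neighbor thus multiplies the cost by some factor, and we ask how small this factor can be made.

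Standard arguments leave a wide gap. Let the states range over a unit box, let $g<1$ be the interconnection gain, and let $\epsilon$ be the precision. The classical packing argument for Lipschitz functions [4, 5], applied to one transition, gives the lower bound $\lceil g/\epsilon\rceil^p$. Gridding the disturbance set and propagating the error through the small-gain inequality uses about $\lceil g/((1-g)\epsilon)\rceil^p$ disturbance values. For $g=0.9$ and $\epsilon=0.27$, these numbers are $4^p$ and $34^p$.

The contribution of this work is to close this gap. Except at the points where it jumps, the optimal base is the integer

$$K=\Big\lceil \frac{g\,(1-\epsilon)}{(1-g)\,\epsilon}\Big\rceil ,$$

which is $25$ in the example above. We first attain it by a deterministic, non-adaptive design, assuming that the gain bounds are known (Theorem 4.2). We then show that adaptive and randomized procedures cannot lower it on any regular topology. This holds if subsystems have $K^n$ inputs, or if they have $2^n$ inputs and may contract slowly (Theorem 5.3). We also compute the exact base for the uniform sampling distribution considered in [3], which is exponentially wasteful (Theorem 6.1). Finally, we treat safety synthesis, where no abstraction has to be returned. We find its worst-case base for scalar subsystems, which is again an integer-valued function of the tolerance (Theorems 7.1 and 7.2).

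The difficulty in the lower bounds is that a modeling error must be amplified by the full factor $1/(1-g)$ while hiding in almost any cell of a $K^p$-point grid. Amplification moves the state far from the hiding place, and this tends to make the error visible from exponentially many other cells. We avoid this by hiding errors in nearly incomparable grid points and letting the state drift along the diagonal.

Other data-driven constructions include monolithic complete abstractions [6] and compositional ones without a small-gain condition [7]; see the survey [8]. These give sufficient amounts of data. Monotonicity can reduce the data needed for compositional safety verification [9]. Lower bounds are available for the size of abstractions of autonomous systems [10], for sampling-based reachability [11], and for Lyapunov-based control from demonstrations [12]. To our knowledge, no earlier work identifies the exponential base for abstractions of networks. Our upper bounds build on midpoint designs [4, 5], quantized interconnection signals [13, 14], and the composition argument of [2, 3]. Hiding information in a middle layer of a grid is a familiar device in the query complexity of monotone functions [15].

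## 2. Networks of Unknown Control Systems

### 2.1. Notation

We write $\|\cdot\|$ for the infinity norm, $\mathbf 1$ for the all-ones vector, and $t_+=\max\{t,0\}$. Inequalities between vectors are entrywise. The map $\mathrm{sat}_R$ clips each entry to $[-R,R]$. The set $G_K(R)$ consists of the midpoints of the $K$ equal subintervals of $[-R,R]$, so every point of $[-R,R]$ is within $R/K$ of it.

### 2.2. Subsystems and Interconnections

**Definition 2.1.** A network $\Xi$ consists of $M$ subsystems

$$x_i(k+1)=f_i(x_i(k),\nu_i(k),d_i(k)),\qquad d_i=x_{N_i}:=(x_j)_{j\in N_i},$$

where:

- $X_i=[-1,1]^n$ is the state set, and $U$ is a finite input set;
- $N_i\subseteq\{1,\dots,M\}\setminus\{i\}$ is the set of neighbors, with $|N_i|\le q$;
- $D_i=\prod_{j\in N_i}X_j$ is the disturbance set, of dimension at most $p:=nq$;
- $f_i:X_i\times U\times D_i\to X_i$ is unknown.

We set $X=\prod_iX_i$ and write $f$ for the transition map of the network. The topology $(N_i)_i$ is *regular* if every subsystem has $q$ neighbors and is a neighbor of $q$ subsystems.

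**Assumption 1.** For given $L\ge1$, $a\in[0,1)$ and $g\in(0,1)$, each $X_i$ carries a metric $\rho_i$ such that $\|x-x'\|\le\rho_i(x,x')\le L\|x-x'\|$ and

$$\rho_i\big(f_i(x,\nu,d),f_i(x',\nu,d')\big)\le\max\{a\,\rho_i(x,x'),\ g\,\|d-d'\|\}\tag{2.1}$$

for all $x,x',\nu,d,d'$.

Squaring (2.1) gives the $\max$-form inequality of [3] between a subsystem and itself, and $g<1$ ensures the small-gain condition. All our lower bounds use $\rho_i(x,x')=\|x-x'\|$.

### 2.3. Symbolic Abstractions

**Definition 2.2.** A symbolic abstraction $\hat\Xi$ consists of a finite set $\hat X\subset X$ and maps $\hat f:\hat X\times U^M\to\hat X$ and $\mathcal P:X\to\hat X$. It has *precision* $\epsilon$ if

$$\sup_k\|x(k)-\hat x(k)\|\le\epsilon$$

whenever $\hat x(0)=\mathcal P(x(0))$ and both systems receive the same inputs. It has *asymptotic precision* $\epsilon$ if this holds with $\limsup$ in place of $\sup$.

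Our constructions achieve the first notion, and our lower bounds hold even for the second. In the constructions, $\hat X=\prod_i\hat X_i$, where $\hat X_i=G_{\lceil1/\sigma\rceil}(1)^n$ for a parameter $\sigma\in(0,1]$. We let $\hat D_i=\prod_{j\in N_i}\hat X_j$, and $\mathcal P$ is a nearest-point map, so that $\|\mathcal P(x)-x\|\le\sigma$.

### 2.4. Data-Driven Procedures

A *sample* is one exact evaluation of some $f_i$ at some $(x,\nu,d)$. A *procedure* knows $n,U,L,a,g$ and the topology. It may choose its samples adaptively and at random, and its computations are unrestricted. It has *confidence* $1-\beta$ if, for every network satisfying Assumption 1, its output is correct with probability at least $1-\beta$. Declining to answer counts as a failure.

Throughout, $\beta<1/2$ and $\epsilon\in(0,1)$. Asymptotic statements refer to $p\to\infty$, with all parameters other than $M$ and the topology fixed. They are uniform in $M$ and the topology.

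## 3. Alternating (Pseudo-)Bisimulation Functions

We recall the certificates used in [2, 3].

**Definition 3.1.** Let $\gamma>0$, $\mu\in(0,1)$ and $\eta,\theta\ge0$. A function $\mathcal S_i$ on $X_i\times\hat X_i$ is an *alternating pseudo-bisimulation function* (APBF) if, for all arguments, $\mathcal S_i(x,\hat x)\ge\gamma\|x-\hat x\|^2$ and

$$\mathcal S_i\big(f_i(x,\nu,d),\hat f_i(\hat x,\nu,\hat d)\big)\le\max\{\mu\mathcal S_i(x,\hat x),\ \eta\|d-\hat d\|^2,\ \theta\}.$$

A function $\mathcal V$ on $X\times\hat X$ is an *alternating bisimulation function* (ABF) if, for all arguments, $\mathcal V(x,\hat x)\ge\gamma\|x-\hat x\|^2$ and

$$\mathcal V\big(f(x,\nu),\hat f(\hat x,\nu)\big)\le\max\{\mu\mathcal V(x,\hat x),\ \theta\}.$$

Along trajectories, an ABF satisfies $\mathcal V(k)\le\max\{\mu^k\mathcal V(0),\theta\}$. It therefore implies asymptotic precision $\sqrt{\theta/\gamma}$, so our lower bounds apply to every method that produces an ABF. If also $\mathcal V(x,\mathcal P(x))\le\theta$ for all $x$, it implies precision $\sqrt{\theta/\gamma}$.

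## 4. Data-Driven APBF from Coarse Samples

The next lemma describes which data suffice. A layer along the boundary of the disturbance set does not have to be covered, which is essential for the exact base.

**Lemma 4.1.** Let Assumption 1 hold, let $0<\epsilon_0<\epsilon$, and put $h=(1-g)\epsilon_0/g$. Let $\sigma$ satisfy

$$2L\sigma<(1-a)\epsilon,\qquad L\sigma<(1-g)(\epsilon-\epsilon_0).\tag{4.1}$$

Suppose that for every $i$ and every $(\hat x,\hat d)\in\hat X_i\times\hat D_i$, the map $f_i$ has been sampled, under all inputs, at a pair $(\bar x,\bar d)$ with

$$\|\bar x-\hat x\|\le\sigma,\qquad\|\bar d-\mathrm{sat}_{1-\epsilon_0}(\hat d)\|\le h.\tag{4.2}$$

Define $\hat f_i(\hat x,\nu,\hat d)=\mathcal P(f_i(\bar x,\nu,\bar d))$ and interconnect by $\hat d_i=\hat x_{N_i}$. Then each $\rho_i^2$ is an APBF and $\max_i\rho_i^2$ is an ABF, with $\gamma=1$ and $\theta=\epsilon^2$. The abstraction has precision $\epsilon$.

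*Proof.* For every $d\in D_i$,

$$\|d-\mathrm{sat}_{1-\epsilon_0}(\hat d)\|\le\max\{\|d-\hat d\|,\epsilon_0\}.$$

Indeed, if $\hat d_l>1-\epsilon_0$, then $d_l-(1-\epsilon_0)\le\epsilon_0$ and $(1-\epsilon_0)-d_l\le\hat d_l-d_l$. The case $\hat d_l<-1+\epsilon_0$ is symmetric, and other entries are not clipped.

Put $\tilde a=a+2L\sigma/\epsilon$ and $\tilde g=g+((1-g)\epsilon_0+L\sigma)/\epsilon$. Both are less than $1$ by (4.1). From (2.1) and (4.2),

$$\begin{aligned}
\rho_i\big(f_i(x,\nu,d),\hat f_i(\hat x,\nu,\hat d)\big)
&\le L\sigma+\max\big\{a\rho_i(x,\hat x)+aL\sigma,\ g\max\{\|d-\hat d\|,\epsilon_0\}+gh\big\}\\
&\le\max\big\{\tilde a\max\{\rho_i(x,\hat x),\epsilon\},\ \tilde g\max\{\|d-\hat d\|,\epsilon\}\big\}\\
&\le\max\{\tilde a\rho_i(x,\hat x),\ \tilde g\|d-\hat d\|,\ \epsilon\}.
\end{aligned}$$

Hence $\rho_i^2$ is an APBF with $\mu=\tilde a^2$ and $\eta=\tilde g^2$. In the network, $\|d_i-\hat d_i\|\le\max_j\rho_j(x_j,\hat x_j)$. Thus $\mathcal V=\max_i\rho_i^2$ is an ABF with $\mu=\max\{\tilde a,\tilde g\}^2$. Finally, $\mathcal V(x,\mathcal P(x))\le L^2\sigma^2\le\epsilon^2$. ∎

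We now introduce the thresholds

$$\epsilon_K:=\frac{g}{g+(1-g)K},\qquad K=1,2,\dots$$

For $K\ge2$, the condition $\epsilon_K<\epsilon<\epsilon_{K-1}$ is equivalent to $K-1<\frac{g(1-\epsilon)}{(1-g)\epsilon}<K$.

**Theorem 4.2.** Let Assumption 1 hold, let $\epsilon>\epsilon_K$, and let $\sigma$ satisfy (4.1) with $\epsilon_0=\epsilon_K$. A deterministic, non-adaptive procedure constructs an abstraction of precision $\epsilon$, admitting an ABF with $\sqrt{\theta/\gamma}=\epsilon$, from at most

$$M\,|U|\,\lceil1/\sigma\rceil^n\,K^p$$

samples.

*Proof.* Sample $f_i$ on $\hat X_i\times U\times G_K(1-\epsilon_K)^{n|N_i|}$. Since $(1-\epsilon_K)/K=(1-g)\epsilon_K/g$, condition (4.2) holds and Lemma 4.1 applies. ∎

**Remark 4.3.** The construction uses $L,a,g$ but not the metrics $\rho_i$. In [3], the gains are obtained from data together with Lipschitz bounds, so Theorem 4.2 assumes more prior knowledge. The lower bounds below hold even with this knowledge, and hence also without it.

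## 5. Sample Lower Bound for ABF Construction

We start with a standard indistinguishability argument, in a form that adds up over disjoint parts of a network.

**Lemma 5.1.** Let $I_1,\dots,I_N$ be disjoint sets of subsystems, and let $s=(s^1,\dots,s^N)$ consist of independent random variables with finite ranges. Let $\Xi^s$ and $\Xi^{s,c}$, $c=1,\dots,N$, be networks satisfying Assumption 1 such that:

1. $\Xi^{s,c}$ does not depend on $s^c$, and it agrees with $\Xi^s$ outside $I_c$;
2. no output is correct for both $\Xi^s$ and $\Xi^{s,c}$;
3. for each fixed sample location and fixed $(s^{c'})_{c'\ne c}$, these two networks return different values with probability at most $\xi$.

Then every procedure with confidence $1-\beta$ needs at least $N(1-2\beta)^2/(2\xi)$ samples in the worst case.

*Proof.* Run the procedure on $\Xi^s$ and on $\Xi^{s,c}$ with the same internal randomness. Let $Q_c$ be the number of samples taken from $I_c$ in the first run, and fix an integer $t\ge0$.

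The second run is independent of $s^c$. So, except with probability at most $t\xi$, its first $t$ samples from $I_c$ have the same values in both networks. If this happens and $Q_c\le t$, the two runs coincide, and one of them is incorrect. Hence $\mathbb P\{Q_c\le t\}\le t\xi+2\beta$, and

$$\mathbb E\,Q_c\ge\sum_{t\ge0}(1-2\beta-t\xi)_+\ge\frac{(1-2\beta)^2}{2\xi}.$$

Summing over $c$ completes the proof. ∎

The next lemma provides the functions in which the errors are hidden.

**Lemma 5.2.** Let $\Theta\subset\mathbb R$ be a finite arithmetic progression with spacing $w$. Let $\mathcal C$ be a set of vectors of a common dimension with entries in $\Theta$, and let $1\le m<|\mathcal C|$. Define $\psi(d)$ as the $(m+1)$-th smallest of the numbers $\|d-v\|$, $v\in\mathcal C$, counted with multiplicity, and put

$$\psi_v(d):=\min\{\psi(d),\|d-v\|\}.$$

Then:

1. $\psi$ and $\psi_v$ are $1$-Lipschitz;
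2. for each $d$, at most $m$ points $v\in\mathcal C$ satisfy $\psi_v(d)\ne\psi(d)$;
3. if $v\in\mathcal C$ and at most $m$ points $v'\in\mathcal C$ satisfy $v'\ge v$, then for every $\Delta\in\mathbb R$,

$$d\ge v+\Delta\mathbf 1\quad\Longrightarrow\quad\psi(d)\ge w+\Delta.\tag{5.1}$$

*Proof.* Order statistics of $1$-Lipschitz functions are $1$-Lipschitz. At most $m$ of the distances are strictly below $\psi(d)$, which gives the second claim. If $v'\not\ge v$, then $v'_l\le v_l-w$ for some $l$, so $\|d-v'\|\ge w+\Delta$. This covers all but at most $m$ points of $\mathcal C$ and gives (5.1). ∎

We can now show that the base in Theorem 4.2 is optimal.

**Theorem 5.3.** Let $K\ge2$ and $\epsilon<\epsilon_{K-1}$. There is $a_0=a_0(g,\epsilon,K)<1$ with the following property. Suppose that either

- (i) $|U|\ge K^n$, or
- (ii) $|U|\ge2^n$ and $a\ge a_0$.

Then, for all sufficiently large $p$ and on every regular topology, every procedure that returns an abstraction of asymptotic precision $\epsilon$ with confidence $1-\beta$ needs at least

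$$M\,K^p\exp\big(-O(p^{2/3}\log p)\big)$$

samples.

*Proof.* **Parameters.** Choose $E$ with $2\epsilon<E<2\epsilon_{K-1}$. Let $\Theta$ consist of $K$ equally spaced points from $-1$ to $1-E$, so that $w=(2-E)/(K-1)$. The inequality $E<2\epsilon_{K-1}$ is equivalent to $g(w+E)>E$. We can thus fix $g'\in(0,g)$ and $\tau\in(0,1)$ with

$$g'(w+E-2\tau)\ge E.\tag{5.2}$$

In case (i), take $\lambda=1$ and inputs $\nu\in\Theta^n$. In case (ii), take $\lambda=\tau/2$ and inputs $\nu\in\{-1,1-E\}^n$, and set $a_0=(1-\lambda)/(1-\lambda g'/g)$. Here and later, surplus elements of $U$ duplicate an existing input. Put $\kappa=1-\lambda+\lambda g'<1$, and fix an integer $T\ge1$ with $(1-\kappa^T)E>2\epsilon$.

**Hiding places.** The mean of $\Theta$ is $-E/2$. Let

$$\mathcal C=\Big\{v\in\Theta^p:\ \Big|\sum_lv_l+\frac{pE}{2}\Big|\le p^{2/3}\Big\},\qquad m=(p+1)^{\lfloor2p^{2/3}/w\rfloor}.$$

By Hoeffding's inequality, a uniform point of $\Theta^p$ lies outside $\mathcal C$ with probability at most $2\exp(-p^{1/3}/2)$. In particular, $|\mathcal C|>m$ for large $p$.

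If $v,v'\in\mathcal C$ and $v'\ge v$, then $(v'-v)/w$ is a non-negative integer vector with sum at most $2p^{2/3}/w$. There are at most $m$ such vectors. Hence (5.1) holds for every $v\in\mathcal C$.

**Disjoint neighborhoods.** For a subsystem $c$, define $B_0(c)=\{c\}$ and $B_{t+1}(c)=B_t(c)\cup\bigcup_{i\in B_t(c)}N_i$. Each $B_T(c)$ has at most $(q+1)^T$ elements. By regularity, each subsystem lies in at most $(q+1)^T$ of these sets. A greedy choice therefore gives $N\ge M/(q+1)^{2T}$ centers $c$ with disjoint sets $B_T(c)$. Put $I_c=B_{T-1}(c)$.

Independently for each center, draw $s^c=(s_j)_{j\in B_T(c)}$ uniformly with $s_j\in\Theta^n$, conditioned on $s_{N_i}\in\mathcal C$ for all $i\in I_c$. For large $p$, the conditioning event has probability at least $1/2$. Consequently,

$$\mathbb P\{s_{N_i}=v\}\le2K^{-p}\qquad(i\in I_c,\ v\in\mathcal C).\tag{5.3}$$

For subsystems outside all the sets $B_T(c)$, put $s_j=-\mathbf 1$.

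**Networks.** Consider the subsystems

$$f_i(x,\nu,d)=(1-\lambda)x+\lambda\big(\nu+\phi_i(d)\mathbf 1\big),\qquad\phi_i(d)=\min\{E,\ g'(\Psi_i(d)-\tau)_+\}.\tag{5.4}$$

In $\Xi^s$, take $\Psi_i=\psi_{s_{N_i}}$ for $i\in\bigcup_cI_c$, and $\Psi_i=0$ otherwise. To obtain $\Xi^{s,c}$, replace $\Psi_i$ by $\psi$ for $i\in I_c$.

The maps (5.4) take values in $X_i$. Their increments are at most $(1-\lambda)\|x-x'\|+\lambda g'\|d-d'\|$. This gives (2.1) directly in case (i), and in case (ii) because $(1-\lambda)/a+\lambda g'/g\le1$. The first condition of Lemma 5.1 holds by construction. The third holds with $\xi=2mK^{-p}$, by Lemma 5.2 and (5.3).

**Separation of trajectories.** Choose inputs such that the solution of

$$y_i(k+1)=(1-\lambda)y_i(k)+\lambda\nu_i(k),\qquad y_i(0)=s_i,$$

satisfies $\|y_i(k)-s_i\|\le\tau$ for all $i$ and $k$. In case (i), take $\nu_i=s_i$. In case (ii), use the upper input value in the entries where $y_i(k)\le s_i$, and the lower value elsewhere. Each entry then moves in the direction of its target by at most $2\lambda=\tau$, as required.

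Apply these inputs to both networks from $x_i(0)=s_i$. In $\Xi^s$ we have $x(k)=y(k)$, because $\Psi_i(y_{N_i}(k))\le\tau$. In $\Xi^{s,c}$ we have $x_i=y_i+\Delta_i\mathbf 1$, where

$$\Delta_i(k+1)=(1-\lambda)\Delta_i(k)+\lambda\phi_i(d_i(k)),\qquad0\le\Delta_i(k)\le E.$$

Suppose that $i\in I_c$, $z\ge0$, and $\Delta_j(k)\ge E-z$ for all $j\in N_i\cup\{i\}$. Then $d_i(k)\ge s_{N_i}+(E-z-\tau)\mathbf 1$. By (5.1) and (5.2), $\phi_i(d_i(k))\ge E-g'z$, and so $\Delta_i(k+1)\ge E-\kappa z$. Induction on $t$ now gives

$$\Delta_i(k)\ge(1-\kappa^t)E\qquad\text{for }0\le t\le T,\ i\in B_{T-t}(c),\ k\ge t.$$

At subsystem $c$, the two trajectories therefore differ by at least $(1-\kappa^T)E>2\epsilon$ for all $k\ge T$. No abstraction has asymptotic precision $\epsilon$ for both networks. Lemma 5.1 yields the lower bound

$$\frac{(1-2\beta)^2}{4}\cdot\frac{MK^p}{m\,(q+1)^{2T}},$$

which completes the proof. ∎

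Under (i) or (ii), Theorems 4.2 and 5.3 show that the optimal number of samples on a regular topology is $MK^{p+o(p)}$ whenever $\epsilon_K<\epsilon<\epsilon_{K-1}$.

**Remark 5.4.** On a disjoint union of cliques of $p+1$ scalar subsystems, the loss is only polynomial and the bound holds for every $p\ge1$. Assume $\epsilon<\epsilon_{K-1}$, $|U|\ge K$ and $a\ge g$. Let $\mathcal C$ be a largest subset of $\Theta^{p+1}$ with constant entry sum, so that $|\mathcal C|\ge\max\{2,K^p/(p+1)\}$. Its points are pairwise incomparable, so we may take $m=1$. Repeat the proof with $\lambda=1$, with $I_c$ a clique, with $s^c$ uniform on $\mathcal C$, and with $\Psi_i$ evaluated on the state of the whole clique. This gives the lower bound $(1-2\beta)^2MK^p/(2(p+1)^2)$.

## 6. Data-Driven Guarantee under Uniform Sampling

We now suppose that, for each subsystem, $\mathcal Q$ pairs $(\bar x,\bar d)$ are drawn independently and uniformly from $X_i\times D_i$ and sampled under all inputs. This is the distribution analyzed in [3, Lemma 5.2]. Unlike [3], which also evaluates the system on a grid, we allow no other data in this section. Define

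$$\Lambda(\epsilon):=\max\Big\{1,\ \frac{2g}{\epsilon},\ \frac{g}{(1-g)\epsilon}\Big\}.$$

**Theorem 6.1.** Let Assumption 1 hold and let $0<\beta<1/2$. An abstraction of precision $\epsilon$ can be constructed with confidence $1-\beta$ from

$$\mathcal Q=O\Big(p^n\big(p\log p+\log(M/\beta)\big)\Big)\,\Lambda(\epsilon)^p$$

uniform pairs per subsystem. Conversely, let $1<\Lambda'<\Lambda(\epsilon)$. For all large $p$ and on every regular topology, asymptotic precision $\epsilon$ with confidence $1-\beta$ requires $\mathcal Q\ge(\Lambda')^p$, whatever $U$ and $a$ are.

*Proof.* For the upper bound, use Lemma 4.1 with $\epsilon_0=\epsilon p/(p+1)$ and $\sigma$ a sufficiently small constant multiple of $1/p$. An interval of radius $h$ centered in $[-1+\epsilon_0,1-\epsilon_0]$ meets $[-1,1]$ in length at least

$$\min\{2,\ h+\epsilon_0,\ 2h\}=2/\Lambda(\epsilon_0).$$

So one random pair satisfies (4.2) for a given $(\hat x,\hat d)$ with probability at least $\xi=(\sigma/2)^n\Lambda(\epsilon_0)^{-p}$. The probability that (4.2) fails somewhere is at most $M\lceil1/\sigma\rceil^{n+p}\exp(-\xi\mathcal Q)$. Since $\Lambda(\epsilon_0)^p\le3\Lambda(\epsilon)^p$, the first claim follows.

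For the lower bound, suppose that no abstraction is correct for both of two networks. Then the data must distinguish them with probability at least $1-2\beta$. Fix $\epsilon'\in(\epsilon,1)$ and a subsystem $c$. We give two such pairs of networks.

*A corner.* Let $f_j\equiv\mathbf 1$ for $j\ne c$, and let $f_c^\pm=\pm(\epsilon'-g\|d-\mathbf 1\|)_+\mathbf 1$. Then $x_c(k)=\pm\epsilon'\mathbf 1$ for $k\ge2$. The two maps differ with probability at most $(\epsilon'/2g)^p$ at a uniform point. Hence

$$\mathcal Q\ge(1-2\beta)(2g/\epsilon')^p.$$

*The diagonal.* Put $h'=(1-g)\epsilon'/g$, and fix $T$ with $(1-g^T)\epsilon'>\epsilon$. Let $f_i^\pm\equiv0$ outside $B_{T-1}(c)$. For $i\in B_{T-1}(c)$, let

$$f_i^+=\mathrm{sat}_1\big(g(\min_ld_l+h')\big)\mathbf 1,\qquad f_i^-=\mathrm{sat}_1\big(g\min\{\min_ld_l+h',\ \max_ld_l-h'\}\big)\mathbf 1.$$

Both networks satisfy (2.1). Starting from $x(0)=0$, induction on $t$ gives $\pm x_i^\pm(k)\ge(1-g^t)\epsilon'\mathbf 1$ for $i\in B_{T-t}(c)$ and $k\ge t$. Thus the trajectories at $c$ eventually stay at least $2(1-g^T)\epsilon'>2\epsilon$ apart.

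The maps $f_i^+$ and $f_i^-$ differ only if $\max_ld_l-\min_ld_l<2h'$. This event has probability at most $p(h')^{p-1}$, as one sees by choosing the index of the smallest entry. Hence

$$\mathcal Q\ge\frac{1-2\beta}{p\,(q+1)^T}\Big(\frac{g}{(1-g)\epsilon'}\Big)^{p-1}.$$

Taking $\epsilon'$ close to $\epsilon$ completes the proof. ∎

**Remark 6.2.** Let $\epsilon_K<\epsilon<\epsilon_{K-1}$ with $K\ge2$, and put $t=\frac{g(1-\epsilon)}{(1-g)\epsilon}\in(K-1,K)$. Then

$$\frac{g}{(1-g)\epsilon}=t+\frac g{1-g},\qquad\frac{2g}\epsilon=t+1+(1-2g)(t-1).$$

The first expression is at least $t+1$ when $g\ge1/2$, and the second is when $g\le1/2$. Hence $\Lambda(\epsilon)>K$, and uniform sampling is exponentially more expensive than the design of Theorem 4.2. The bottleneck is a corner of the disturbance set when $g<1/2$, and its diagonal when $g>1/2$.

## 7. Data-Driven Safety Synthesis

The abstraction in [3] is ultimately used to keep the network inside a box. One may hope that this single task is much cheaper than a full abstraction.

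Let $\mathcal W(r)$ be the set of initial states from which some input sequence ensures $\|x(k)\|\le r$ for all $k$. Fix $r,\delta>0$ with $r+\delta<1$. A *$\delta$-complete solution* is a set $W\supseteq\mathcal W(r)$, together with an input sequence for each initial state in $W$ that ensures $\|x(k)\|\le r+\delta$ for all $k$. This is an outer approximation in the spirit of [16]. Define

$$\delta_K:=\frac{2gr}{(1-g)K}.$$

**Theorem 7.1.** Let Assumption 1 hold, let $\delta>\delta_K$, and let $2L\sigma\le(1-a)(1-g)(\delta-\delta_K)$. A $\delta$-complete solution can be computed deterministically from at most $M|U|\lceil1/\sigma\rceil^nK^p$ samples.

*Proof.* Put $h=r/K$ and $e=L\sigma/(1-a)$. Sample $f_i$ on $\hat X_i\times U\times G_K(r)^{n|N_i|}$. Given inputs $\nu(k)$ and nominal states $\omega(k)\in G_K(r)^{nM}$, the data determine

$$\hat x_i(k+1)=\mathcal P\big(f_i(\hat x_i(k),\nu_i(k),\omega_{N_i}(k))\big),\qquad\hat x(0)=\mathcal P(x(0)).$$

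Applying (2.1) inductively to $\rho_i(x_i(k),\hat x_i(k))$, and using $ae+L\sigma=e$, we get

$$\|x(k)-\hat x(k)\|\le e+g\max_{t<k}\|x(t)-\omega(t)\|,\tag{7.1}$$

where the empty maximum is zero.

Call $(\nu,\omega)$ *admissible* if $\|\hat x(k)-\omega(k)\|\le(1+g)h+e$ for all $k$. Let $W$ be the set of initial states having an admissible pair. Finding such pairs is a safety problem on a finite system.

If $x(0)\in\mathcal W(r)$, take a safe input sequence and let $\omega(k)$ be a nearest nominal state to $x(k)$. Then $\|x(k)-\omega(k)\|\le h$, and the pair is admissible by (7.1).

Conversely, for an admissible pair, (7.1) and induction give $\|x(k)-\omega(k)\|\le((1+g)h+2e)/(1-g)$. Since $\|\omega(k)\|\le r-h$, we obtain $\|x(k)\|\le r+\delta_K+2e/(1-g)\le r+\delta$. ∎

The synthesis step in Theorem 7.1 is centralized, and only samples are counted. A matching lower bound does not follow from Section 5. There we chose the inputs that expose the error, whereas now *every* input sequence must fail. We therefore add subsystems that record each attempt of the controller to evade the drift.

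**Theorem 7.2.** Let $n=1$, $|U|\ge K\ge2$, $\delta<\delta_{K-1}$ and $1<K'<K$. There is $a_1<1$ with the following property. For $a\ge a_1$, all large $p$ and all $M\ge p^2$, there is a topology with at most $p$ neighbors per subsystem on which every procedure returning a $\delta$-complete solution with confidence $1-\beta$ needs at least $M(K')^p$ samples.

*Proof.* Measure states in units of $r$. The safe radius becomes $1$, and the relaxed radius becomes $1+E$ with $E=\delta/r$. All maps below are followed by $\mathrm{sat}_{1/r}$. This preserves (2.1) and does not affect trajectories that stay in the relaxed box.

Let $\Theta$ consist of $K$ equally spaced points from $-1$ to $1$, so that $w=2/(K-1)$. The hypothesis $\delta<\delta_{K-1}$ says that $\zeta:=g(w+E)-E>0$. Consequently,

$$g(w+A)\ge A+\zeta\qquad\text{for all }A\le E.\tag{7.2}$$

We construct a cluster of subsystems depending on a function $\Psi$ from Lemma 5.2, with $m=1$ and a suitable $\mathcal C$. It will have two properties:

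- **(P1)** If $\Psi=\psi_v$ with $v\in\mathcal C$, it has an equilibrium in the unit box.
- **(P2)** If $\Psi=\psi$, no trajectory stays in the box of radius $1+E$.

**The case $K=2$.** Let $a\ge g$ and $\mathcal C=\{\pm1\}^{p+1}$. Take $p+1$ subsystems

$$x_i^+=\nu_i(1+g\Psi(x)),\qquad\nu_i\in\{\pm1\}.$$

Property (P1) holds with $x=\nu=v$. If $\Psi=\psi$, then $x(k)=(1+A(k))\nu(k-1)$ for $k\ge1$, where $A(k)\ge0$ and $A(k+1)=g(2+A(k))$. By (7.2), $A(k)$ eventually exceeds $E$, which proves (P2).

**The cluster for $K\ge3$.** Now $w\le1$. Fix integers $J$ and $T$ with $K^{J/(J+\log_2K)}>K'$ and $T\zeta>E$. Choose $a_1<1$ such that every $a\ge a_1$ satisfies

$$a\ge g,\qquad(1-a)(2+E)\le1,\qquad J(T+2)(1-a)E\le\zeta/2.\tag{7.3}$$

Put $b=\lfloor p/(J+\log_2K)\rfloor$ and $\ell=\lceil b\log_2K\rceil$. Let $\mathcal A$ be a largest subset of $\Theta^b$ with constant entry sum, so that $|\mathcal A|\ge K^b/(bK)$. Fix a surjection $V:\{\pm1\}^\ell\to\mathcal A$, and let $\mathcal C=\mathcal A^J$. The points of $\mathcal C$ are pairwise incomparable, so (5.1) holds for all of them.

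The cluster has $J$ blocks. Block $j$ contains $b$ *level* subsystems with joint state $y_j\in\mathbb R^b$, and $\ell$ *code* subsystems with joint state $z_j\in\mathbb R^\ell$. Write $y=(y_1,\dots,y_J)$ and define

$$\Gamma(y_j,z_j)=\min_{u\in\{\pm1\}^\ell}\|(y_j,z_j)-(V(u),u)\|,$$

$$\chi_{l,\nu}(z)=\begin{cases}\ \ \,\min_i|z_i|&\text{if }\nu\ge V(\operatorname{sgn}z)_l,\\-\min_i|z_i|&\text{otherwise,}\end{cases}$$

with $\operatorname{sgn}0=1$. The function $\chi_{l,\nu}$ is $1$-Lipschitz. This is clear for points with equal sign patterns. Otherwise $z_iz_i'\le0$ for some $i$, and the difference of values is at most $|z_i|+|z_i'|=|z_i-z_i'|$.

Each subsystem has its own input $\nu$, and the dynamics are

$$\begin{aligned}
y_{jl}^+&=\nu+g\min\{\Psi(y),\ \chi_{l,\nu}(z_j)\},&&\nu\in\Theta,\\
z_{jl}^+&=\nu\big(1+\max\{a|z_{jl}-\nu|,\ g\Psi(y),\ g\Gamma(y_j,z_j)\}\big),&&\nu\in\{\pm1\}.
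\end{aligned}$$

Since $a\ge g$, these maps satisfy (2.1). Each reads at most $Jb+\ell-1\le p$ other subsystems.

For (P1), take $y=v$ and $z_j\in\{\pm1\}^\ell$ with $V(z_j)=v_j$, and set each input equal to the corresponding state. Then $\Psi=\Gamma=0$ and $\chi=1$, so this is an equilibrium.

**Proof of (P2) for $K\ge3$.** Let $\Psi=\psi$, and suppose that a trajectory stays in the box of radius $1+E$. For $k\ge1$, put

$$u_j(k)=\operatorname{sgn}z_j(k),\qquad A_j(k)=\min_l|z_{jl}(k)|-1\in[0,E].$$

The first term in the code dynamics gives

$$A_j(k+1)\ge aA_j(k)\ge A_j(k)-(1-a)E.\tag{7.4}$$

Say that block $j$ *deviates* at time $k$ if $u_j(k+1)\ne u_j(k)$, or if some level subsystem $(j,l)$ receives an input below $V(u_j(k))_l$ at time $k$.

*Step 1: a deviation of block $j$ at time $k$ implies $A_j(k+2)\ge A_j(k)+\zeta$.* Write $A=A_j(k)$. By (7.3), $a(2+A)\ge1+A\ge w+A$. In view of (7.2) and the code dynamics, it suffices to show that $\Gamma(y_j,z_j)\ge w+A$ at time $k+1$.

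If a sign changes, the corresponding code state has modulus at least $1+a(2+A)$ at time $k+1$. Its distance from $\{\pm1\}$ is then at least $w+A$.

Otherwise, $u_j(k+1)=u_j(k)=:u$, and some level input is at most $V(u)_l-w$. For this subsystem $\chi=-(1+A)$. Since $g(1+A)\ge g(w+A)\ge A$,

$$y_{jl}(k+1)\le V(u)_l-w-g(1+A)\le V(u)_l-w-A.$$

So the term of $\Gamma$ indexed by $u$ is at least $w+A$. Every other term involves a sign mismatch and is at least $2+A_j(k+1)\ge2+aA\ge w+A$.

*Step 2: for every $k\ge1$, some block deviates at one of the times $k,\dots,k+T$.* Suppose not. Then $v=(V(u_j))_{j\le J}\in\mathcal C$ is constant on this window. Put

$$\Delta(t)=\min\Big\{\min_{j,l}\big(y_{jl}(t)-v_{jl}\big),\ \min_jA_j(t)\Big\}\le E.$$

In the window, every level input is at least $v_{jl}$, and the functions $\chi$ in block $j$ equal $1+A_j$. In particular, $\Delta(k+1)\ge0$.

For $k+1\le t\le k+T$, (5.1) gives $\psi(y(t))\ge w+\Delta(t)$, and also $1+A_j(t)\ge w+\Delta(t)$. The dynamics and (7.2) then yield

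$$\Delta(t+1)\ge g(w+\Delta(t))\ge\Delta(t)+\zeta.$$

Thus $\Delta(k+T+1)\ge T\zeta>E$, a contradiction.

*Step 3.* By Steps 1 and 2, together with (7.3) and (7.4),

$$\sum_jA_j(k+T+2)\ \ge\ \sum_jA_j(k)+\zeta-J(T+2)(1-a)E\ \ge\ \sum_jA_j(k)+\zeta/2$$

for every $k\ge1$. This contradicts $\sum_jA_j\le JE$ and proves (P2).

**Counting samples.** Set $J=1$ if $K=2$. A cluster has at most $J(p+1)$ subsystems, so for large $p$ we can place $N\ge M/(2J(p+1))$ disjoint clusters. The remaining subsystems have $f_i\equiv0$.

Draw $s^1,\dots,s^N$ independently and uniformly from $\mathcal C$. In $\Xi^s$, cluster $c$ uses $\psi_{s^c}$. In $\Xi^{s,c}$, that cluster uses $\psi$ instead. By (P1), a correct $W$ for $\Xi^s$ is nonempty. By (P2), a correct $W$ for $\Xi^{s,c}$ is empty.

Lemmas 5.1 and 5.2, with $\xi=1/|\mathcal C|$, give the lower bound

$$\frac{(1-2\beta)^2M|\mathcal C|}{4J(p+1)}.$$

For $K=2$, we have $|\mathcal C|=2^{p+1}$. For $K\ge3$, we have $\liminf_p|\mathcal C|^{1/p}\ge K^{J/(J+\log_2K)}>K'$. This completes the proof. ∎

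Thus, away from the thresholds, the smallest base that is valid for all topologies, all finite input sets and all $a<1$ is $\lceil2gr/((1-g)\delta)\rceil$. The proof shows that this price is paid merely to decide whether to report infeasibility.

## 8. Case Study: Room Temperature Network

Consider rooms of the form

$$x_i^+=(1-2\aleph-\digamma-\alpha\nu_i)\,x_i+2\aleph H_i(d_i)+\alpha T_c\nu_i+\digamma T_e,$$

with positive thermal factors $\aleph,\digamma,\alpha$, inputs $\nu_i\ge0$, and a non-negative coefficient of $x_i$. The unknown function $H_i$ of the neighboring temperatures is $1$-Lipschitz. The ring in [3] is the case where $H_i$ averages two neighbors.

Rescale the temperature range to $[-1,1]$ and saturate at its boundary. Assumption 1 then holds with $L=1$, any $g\in(2\aleph/(2\aleph+\digamma),1)$, and $a=(1-2\aleph-\digamma)/(1-2\aleph/g)$.

The table lists the factor by which one more neighbor multiplies the amount of data, up to subexponential terms. The ratio $g/\epsilon$ is the same in all three rows.

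| $g$ | $\epsilon$ | One-step lower bound | **Optimal base $K$** | Small-gain grid | Uniform sampling |
|---|---|---|---|---|---|
| 0.2 | 0.06 | 4 | **4** | 5 | 6.67 |
| 0.5 | 0.15 | 4 | **6** | 7 | 6.67 |
| 0.9 | 0.27 | 4 | **25** | 34 | 33.33 |

Optimality here refers to the whole class in Assumption 1, under the conditions of Theorem 5.3. Further knowledge, such as linearity of $H_i$, changes the problem. On the other hand, the hard subsystems (5.4) in case (ii) are first-order lags with an on/off actuator and a Lipschitz coupling, so these features alone do not lower the base.

## 9. Conclusion

We determined how far the data requirement of the divide-and-conquer strategy in [3] can be reduced for noise-free networks with a known uniform gain bound. On regular topologies, and under the input conditions of Theorem 5.3, the linear dependence on the number of subsystems is necessary. The optimal base per disturbance coordinate is $K$ for $\epsilon_K<\epsilon<\epsilon_{K-1}$. A fixed grid attains this base, adaptivity does not improve it, and uniform sampling has a strictly larger one. Safety synthesis obeys a similar law in the worst case. Our bounds leave the base between $K$ and $K+1$ at the thresholds themselves, and they do not determine the additional cost of certifying the gain from data.
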